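\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\sym}{sym}

\begin{document}
\title{A Short Proof of the Coefficient Equations for $\cH_\infty$ Energy Functions of Polynomial Control-Affine Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Corbin and Kramer showed that the Taylor coefficients of the past and future $\cH_\infty$ energy functions of a polynomial control-affine system are given by a Riccati equation and a sequence of explicit linear systems in Kronecker product form.
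We give a short proof under the same hypotheses: the gain parameter exceeds the optimal $\cH_\infty$ level of the linearization, and the energy function is a smooth stabilizing solution of its Hamilton--Jacobi--Bellman equation near the origin.
The proof evaluates each linear system on Kronecker powers of the state.
This shows that the difference between the computed term and the true one is conserved by a stable linear flow, and is therefore zero.
One argument covers both energy functions, the symmetrization step, and unique solvability.
A scalar example illustrates the result.
\end{abstract}

\section{Introduction}\label{sec:intro}
Balanced truncation reduces a control system by discarding states that are both costly to reach and hard to observe.
For nonlinear systems, these two properties are measured by a pair of \emph{energy functions}.
In Scherpen's $\cH_\infty$ balancing theory \cite{Scherpen1996}, which extends the linear theory of Mustafa and Glover \cite{Mustafa1991}, each energy function solves a Hamilton--Jacobi--Bellman (HJB) equation.

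The power-series method of Al'brekht \cite{Albrekht1961} and Lukes \cite{Lukes1969} solves such equations one degree at a time.
To use it in high dimensions, one needs the equation for each coefficient in an explicit and structured form.
Kronecker product formulas of this kind were given by Borggaard and Zietsman \cite{Borggaard2020} for regulators and by Kramer et al.\ \cite{Kramer2024} for energy functions, in both cases for quadratic drift and a constant input matrix.
Corbin and Kramer \cite{Corbin2024} then treated polynomial drift, input, and output maps of any degree.
Their proof rearranges each term of the HJB equation until all copies of the state stand together on the right.
It draws on a table of eight Kronecker product identities, and the input terms alone take about a dozen successive rewritings.
Essentially the same input terms appear in their work on regulators \cite{Corbin2024PPR}.

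Other treatments of state-dependent input maps arrive at different equations.
Sadegh and Almubarak \cite{Sadegh2020} use a basis of distinct monomials, which brings reduction matrices into both sides of the linear systems.
More recently, Corbin and Kramer \cite[Thm.~2]{Corbin2026} removed the shuffle matrices by reshaping and by computing feedback gains along with the value function.
They describe the proof as somewhat lengthy and place it in an appendix; our comparison is with the statement only.
Both works assume a nonnegative state cost and a positive control cost, which excludes $\cH_\infty$ gain parameters below one, and neither states the linear systems of \cite{Corbin2024}.

This article gives a short proof of \cite[Thms.~1--3]{Corbin2024} with the formulas unchanged.
As there, the gain must exceed its optimal level and the energy function must be a smooth stabilizing HJB solution.
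Two choices shorten the argument.
First, we work from the linear system toward the HJB equation.
Applied to a Kronecker product of vectors, each matrix in the formulas simply inserts, swaps, or contracts factors, so the input terms are handled in one pass through four matrices.
Second, we compare polynomials along the linearized closed-loop flow.
This gives invertibility and justifies symmetrization at the same time.
Apart from definitions, only two Kronecker product identities are used.

The tools are classical, and our contribution is the way they are combined.
The link between Kronecker sums and derivatives is used in \cite{Borggaard2020,Kramer2024}.
Determining a homogeneous polynomial from its derivative along a stable linear flow goes back to Lyapunov and underlies \cite{Albrekht1961,Lukes1969}; Breiten, Kunisch, and Pfeiffer \cite{Breiten2019} use a multilinear version.
Balicki and Gugercin \cite[Lem.~1]{Balicki2024} handle nonsymmetric right-hand sides in another way, by permuting the linear system.

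Section~\ref{sec:background} fixes notation and hypotheses.
The theorem is stated and proved in Section~\ref{sec:main}.
Section~\ref{sec:example} works through an example, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries and Background}\label{sec:background}
Section~\ref{sec:notation} collects the algebra that we need, and Section~\ref{sec:energy} describes the energy functions.

\subsection{Notation and Two Kronecker Product Identities}\label{sec:notation}
Gradients are column vectors.
We write $x^{\otimes k}$ for the $k$-fold Kronecker power of $x\in\real^n$, with $x^{\otimes 0}=1$, and $\vect[M]$ for the stacked columns of $M$, so that $\vect[ba^\top]=a\otimes b$.
For matrices and vectors of compatible sizes,
\begin{align}
(M\otimes N)(a\otimes b)&=Ma\otimes Nb, \label{eq:mixed}\\
\vect[M]^\top(a\otimes b)&=b^\top Ma. \label{eq:vec}
\end{align}
The perfect shuffle $S_{s\times t}$ is defined by $S_{s\times t}\vect[M]=\vect[M^\top]$ for $M\in\real^{t\times s}$.
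If $e_1,\dots,e_m$ is the standard basis of $\real^m$, the definitions give
\begin{equation}\label{eq:defs}
S_{s\times t}(a\otimes b)=b\otimes a\quad(a\in\real^s,\ b\in\real^t),
\qquad
\vect[I_m]=\sum_{r=1}^m e_r\otimes e_r .
\end{equation}
The $k$-way Lyapunov matrix of a matrix $F$ with $n$ rows is
\[
\cL_k(F)\coloneqq\sum_{s=1}^k I_{n^{s-1}}\otimes F\otimes I_{n^{k-s}} .
\]

The \emph{symmetrization} of $z\in\real^{n^k}$ is defined by
\[
(\sym z)^\top(a_1\otimes\dots\otimes a_k)=\frac1{k!}\sum_{\pi}z^\top(a_{\pi(1)}\otimes\dots\otimes a_{\pi(k)}),
\]
where $\pi$ runs over all permutations, and $z$ is \emph{symmetric} if $\sym z=z$.
The sum on the right is the coefficient of $t_1\cdots t_k$ in $z^\top(t_1a_1+\dots+t_ka_k)^{\otimes k}$. Hence
\begin{equation}\label{eq:polar}
z^\top x^{\otimes k}=0\ \text{ for all }x\quad\Longrightarrow\quad\sym z=0 .
\end{equation}

\subsection{Past and Future Energy Functions}\label{sec:energy}
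Consider the system $\dot x=f(x)+g(x)u$, $y=h(x)$, with $x\in\real^n$ and $u\in\real^m$.
The maps $f=\sum_{p=1}^\ell f_p$, $g=\sum_{p=0}^\ell g_p$, and $h=\sum_{p=1}^\ell h_p$ are polynomials with homogeneous parts
\begin{equation}\label{eq:system}
f_p(x)=F_px^{\otimes p},\qquad g_p(x)=G_p(x^{\otimes p}\otimes I_m),\qquad h_p(x)=H_px^{\otimes p}.
\end{equation}
We put $A=F_1$, $B=G_0$, and $C=H_1$, and we set all coefficients with $p>\ell$ to zero.

Fix $\gamma>0$, $\gamma\neq1$, and let $\eta=1-\gamma^{-2}$.
The past and future energies $\cE_\gamma^-$ and $\cE_\gamma^+$ are the values of two optimal control problems, and \cite[Thm.~5.2]{Scherpen1996} identifies them with the stabilizing solutions of two HJB equations.
Both equations have the form
\begin{equation}\label{eq:HJB}
0=\nabla\cE^\top f+\frac{\alpha}{2}\,\|g^\top\nabla\cE\|^2+\frac{\beta}{2}\,\|h\|^2,
\end{equation}
and \emph{stabilizing} means that the origin is asymptotically stable for $\dot x=\sigma(f+\alpha gg^\top\nabla\cE)$, where
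\begin{equation}\label{eq:cases}
(\alpha,\beta,\sigma)=
\begin{cases}
(1,\,-\eta,\,-1)&\text{for the past energy }\cE=\cE_\gamma^-,\\
(-\eta,\,1,\,1)&\text{for the future energy }\cE=\cE_\gamma^+.
\end{cases}
\end{equation}

The optimal level $\gamma_0$ is that of the standard problem of $\cH_\infty$ balancing \cite{Mustafa1991} for the linearization.
Namely, take the plant $\dot x=Ax+B(u+d_1)$ with measurement $Cx+d_2$.
Then $\gamma_0$ is the infimum, over internally stabilizing linear controllers, of the $\cH_\infty$ norm from $(d_1,d_2)$ to $(Cx,u)$.

\begin{assumption}\label{as:main}
The gain satisfies $\gamma>\gamma_0$.
Near the origin, $\cE$ is a stabilizing solution of \eqref{eq:HJB} of class $C^d$, $d\geq2$, with $\cE(0)=0$ and $\nabla\cE(0)=0$.
\end{assumption}

These are the hypotheses of \cite{Corbin2024}, where $\cE$ is analytic.
The stabilizing property is stated in Section~II-B of that paper and invoked in the proof of its Theorem~3.

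\section{Coefficient Equations for Polynomial Control-Affine Systems}\label{sec:main}
Under Assumption~\ref{as:main}, the energy function has the Taylor expansion
\begin{equation}\label{eq:taylor}
\cE(x)=\frac12\sum_{i=2}^d\phi_i(x)+o(\|x\|^d),\qquad \phi_i(x)=v_i^\top x^{\otimes i},
\end{equation}
with symmetric coefficients $v_i=\vect[V_i]$, where $V_i\in\real^{n\times n^{i-1}}$.

\subsection{Main Result: Past and Future Energy Coefficients}\label{sec:result}
For $i,j\geq2$ and $p,q\geq0$ with $i+j+p+q=k+2$, define the $n^p\times n^{k-p}$ matrix
\begin{equation}\label{eq:M}
\begin{split}
M_{ij}^{pq}\coloneqq{}&\bigl(I_{n^p}\otimes\vect[I_m]^\top\bigr)
\bigl(\vect[G_q^\top V_j]^\top\otimes G_p^\top V_i\otimes I_m\bigr)\\
&\times\bigl(I_{n^{j-1}}\otimes S_{n^{i-1}\times n^qm}\otimes I_m\bigr)
\bigl(I_{n^{k-p}}\otimes\vect[I_m]\bigr).
\end{split}
\end{equation}

\begin{theorem}[Energy function coefficients \cite{Corbin2024}]\label{thm:main}
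Let Assumption~\ref{as:main} hold for the polynomial system \eqref{eq:system} in either case of \eqref{eq:cases}.
Then $V_2$ is positive semidefinite and solves the Riccati equation
\begin{equation}\label{eq:ARE}
0=A^\top V_2+V_2A+\alpha V_2BB^\top V_2+\beta C^\top C .
\end{equation}
It is the only symmetric solution for which $\sigma A_c$ is Hurwitz, where $A_c\coloneqq A+\alpha BB^\top V_2$.
For $3\leq k\leq d$, let
\begin{equation}\label{eq:rhs}
\begin{split}
b_k\coloneqq{}&-\sum_{\substack{i,p\geq2\\ i+p=k+1}}\cL_i(F_p)^\top v_i
-\frac{\alpha}{4}\sum_{\substack{i,j>2\\ i+j=k+2}}ij\,\vect[V_i^\top BB^\top V_j]
-\beta\sum_{\substack{p,q\geq1\\ p+q=k}}\vect[H_p^\top H_q]\\
&-\frac{\alpha}{4}\sum_{o=1}^{2\ell}\ \sum_{\substack{p,q\geq0\\ p+q=o}}\ \sum_{\substack{i,j\geq2\\ i+j=k-o+2}}ij\,\vect[M_{ij}^{pq}].
\end{split}
\end{equation}
Then the linear system
\begin{equation}\label{eq:linsys}
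\cL_k(A_c)^\top\tilde v_k=b_k
\end{equation}
has a unique solution $\tilde v_k\in\real^{n^k}$, and $v_k=\sym\tilde v_k$.
\end{theorem}

The past case is \cite[Thm.~1]{Corbin2024}.
The future case is \cite[Thm.~2]{Corbin2024}, where the coefficients are called $w_i$.
Unique solvability is \cite[Thm.~3]{Corbin2024}.

We prepare the proof with three short lemmas.
The first two evaluate the terms of \eqref{eq:linsys} on $x^{\otimes k}$, and the third shows that these values suffice.

\begin{lemma}[Product rule]\label{lem:product}
For $F\in\real^{n\times n^p}$,
\[
\nabla\phi_i^\top Fx^{\otimes p}=v_i^\top\cL_i(F)\,x^{\otimes(i+p-1)},
\qquad\text{and}\qquad
\nabla\phi_i=i\,V_i\,x^{\otimes(i-1)} .
\]
\end{lemma}
\begin{proof}
The derivative of $\phi_i$ in a direction $a$ is $\sum_{s=1}^i v_i^\top(x^{\otimes(s-1)}\otimes a\otimes x^{\otimes(i-s)})$.
Taking $a=Fx^{\otimes p}$ and using \eqref{eq:mixed} gives the first formula.
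By symmetry, every summand equals the last one, which is $a^\top V_ix^{\otimes(i-1)}$ by \eqref{eq:vec}. This gives the second.
\end{proof}

\begin{lemma}[Input terms]\label{lem:input}
The matrix \eqref{eq:M} satisfies
$\;ij\,\vect[M_{ij}^{pq}]^\top x^{\otimes k}=\nabla\phi_i^\top g_p\,g_q^\top\nabla\phi_j$.
\end{lemma}
\begin{proof}
Write $x^{\otimes(k-p)}=a\otimes b\otimes c$ with $a=x^{\otimes(j-1)}$, $b=x^{\otimes(i-1)}$, and $c=x^{\otimes q}$.
By \eqref{eq:mixed}--\eqref{eq:defs}, the last three factors of \eqref{eq:M}, taken from right to left, act as follows:
\begin{align*}
a\otimes b\otimes c
&\longmapsto\sum_r a\otimes b\otimes(c\otimes e_r)\otimes e_r\\
&\longmapsto\sum_r a\otimes(c\otimes e_r)\otimes b\otimes e_r\\
&\longmapsto\sum_r\bigl(e_r^\top g_q^\top V_ja\bigr)\,(G_p^\top V_ib)\otimes e_r
=(G_p^\top V_ib)\otimes(g_q^\top V_ja).
\end{align*}
The third step uses $G_q(c\otimes e_r)=g_qe_r$.
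By \eqref{eq:vec}, $\vect[M_{ij}^{pq}]^\top x^{\otimes k}$ is obtained by multiplying the result on the left by
\[
(x^{\otimes p})^\top\bigl(I_{n^p}\otimes\vect[I_m]^\top\bigr)=\sum_r(x^{\otimes p}\otimes e_r)^\top\otimes e_r^\top .
\]
Since $G_p(x^{\otimes p}\otimes e_r)=g_pe_r$, the product is $(g_p^\top V_ib)^\top(g_q^\top V_ja)$.
Finally, $iV_ib=\nabla\phi_i$ and $jV_ja=\nabla\phi_j$ by Lemma~\ref{lem:product}.
\end{proof}

\begin{lemma}[Conserved quantities vanish]\label{lem:flow}
Let $\sigma A_c$ be Hurwitz. Then $\cL_k(A_c)$ is invertible.
Moreover, if $z^\top\cL_k(A_c)\,x^{\otimes k}=0$ for all $x$, then $\sym z=0$.
\end{lemma}
\begin{proof}
Let $x_1,\dots,x_k$ solve $\dot x=\sigma A_cx$, and put $\xi=x_1\otimes\dots\otimes x_k$.
Then $\dot\xi=\sigma\cL_k(A_c)\xi$ and $\xi(t)\to0$ as $t\to\infty$.
So if $z^\top\cL_k(A_c)\xi(t)=0$ for all $t$, then $z^\top\xi$ is constant, and $z^\top\xi(0)=0$.

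If $z^\top\cL_k(A_c)=0$, this applies to arbitrary initial states. The vectors $\xi(0)$ span $\real^{n^k}$, so $z=0$, which proves invertibility.
For the second claim, take $x_1=\dots=x_k$ and use \eqref{eq:polar}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $2\nabla\cE=\sum_{i=2}^d\nabla\phi_i+o(\|x\|^{d-1})$, and both $f$ and $\nabla\cE$ are $O(\|x\|)$.
Hence the polynomial in \eqref{eq:taylor} satisfies \eqref{eq:HJB} up to $o(\|x\|^d)$.
For $2\leq k\leq d$, the terms of degree $k$, multiplied by two, give
\begin{equation}\label{eq:degree}
0=\sum_{i+p=k+1}\nabla\phi_i^\top f_p
+\frac{\alpha}{4}\sum_{i+j+p+q=k+2}\nabla\phi_i^\top g_p\,g_q^\top\nabla\phi_j
+\beta\sum_{p+q=k}h_p^\top h_q .
\end{equation}
Here $i,j\geq2$, the indices of $f$ and $h$ start at $1$, and those of $g$ start at $0$.

Let $k=2$. Since $\nabla\phi_2=2V_2x$, equation \eqref{eq:degree} says that the symmetric matrix on the right of \eqref{eq:ARE} has zero quadratic form, so \eqref{eq:ARE} holds.
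The matrix $\sigma A_c$ is the Jacobian of $\sigma(f+\alpha gg^\top\nabla\cE)$ at a stable equilibrium, so it has no eigenvalue with positive real part \cite[Thm.~4.7]{Khalil2002}.
The other assertions about $V_2$, including that $\sigma A_c$ is Hurwitz, are then facts of linear theory, proved in Proposition~\ref{prop:linear} below.

Let $k\geq3$. In \eqref{eq:degree}, $\phi_k$ occurs only for $(i,p)=(k,1)$ in the first sum, and for $p=q=0$ and $(i,j)=(k,2)$ or $(2,k)$ in the second.
By Lemma~\ref{lem:product}, these three terms add up to
\[
\nabla\phi_k^\top\bigl(A+\alpha BB^\top V_2\bigr)x=v_k^\top\cL_k(A_c)\,x^{\otimes k}.
\]
The remaining terms of \eqref{eq:degree} are, one for one, the terms of $-b_k^\top x^{\otimes k}$.
For the drift terms this is Lemma~\ref{lem:product}, and for the input terms with $p+q\geq1$ it is Lemma~\ref{lem:input}.
For the others, \eqref{eq:vec} and Lemma~\ref{lem:product} give
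\[
ij\,\vect[V_i^\top BB^\top V_j]^\top x^{\otimes k}=\nabla\phi_i^\top BB^\top\nabla\phi_j,
\qquad
\vect[H_p^\top H_q]^\top x^{\otimes k}=h_p^\top h_q .
\]
Thus \eqref{eq:degree} reads
\begin{equation}\label{eq:scalar}
v_k^\top\cL_k(A_c)\,x^{\otimes k}=b_k^\top x^{\otimes k}\qquad\text{for all }x .
\end{equation}
By Lemma~\ref{lem:flow}, \eqref{eq:linsys} has a unique solution $\tilde v_k$.
This vector also satisfies \eqref{eq:scalar} in place of $v_k$.
Lemma~\ref{lem:flow} with $z=\tilde v_k-v_k$ now gives $\sym\tilde v_k=\sym v_k=v_k$.
\end{proof}

\begin{remark}
For $n\geq2$, the powers $x^{\otimes k}$ do not span $\real^{n^k}$, so they cannot be cancelled from \eqref{eq:scalar}; see also \cite[Rem.~2]{Corbin2024}.
The second claim of Lemma~\ref{lem:flow} takes the place of this cancellation.
It also shows that $b_k$ may be replaced by any vector representing the same polynomial without changing $\sym\tilde v_k$.
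\end{remark}

\subsection{The Stabilizing Riccati Solution}\label{sec:riccati}
In \cite{Corbin2024}, the semidefiniteness of $V_2$ and the location of the spectrum of $A_c$ are taken from the balancing theory without proof.
For completeness, we deduce them from $\gamma>\gamma_0$ by the usual invariant subspace argument.
Only the matrices $A$, $B$, and $C$ are involved.

A stabilizing controller exists only if $(A,B)$ is stabilizable and $(C,A)$ is detectable.
For such a triple, the theorem of Doyle, Glover, Khargonekar, and Francis \cite[Thm.~3]{Doyle1989} states that $\gamma>\gamma_0$ if and only if there are symmetric matrices $X,Y\succeq0$ such that
\begin{equation}\label{eq:XY}
A^\top X+XA+C^\top C-\eta XBB^\top X=0,\qquad
AY+YA^\top+BB^\top-\eta YC^\top CY=0,
\end{equation}
the matrices $A_X=A-\eta BB^\top X$ and $A_Y=A-\eta YC^\top C$ are Hurwitz, and $XY$ has spectral radius less than $\gamma^2$.

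\begin{proposition}\label{prop:linear}
Let $\gamma>\gamma_0$, and let $V_2$ be a symmetric solution of \eqref{eq:ARE} for which $\sigma A_c$ has no eigenvalue with positive real part.
Then $V_2=Y^{-1}$ in the past case and $V_2=X$ in the future case.
In both cases, $V_2\succeq0$ and $\sigma A_c$ is Hurwitz.
\end{proposition}
\begin{proof}
Let $(Q,T,\Lambda)$ be $(Y,I,-A_Y^\top)$ in the past case and $(I,X,A_X)$ in the future case.
Then $\sigma\Lambda$ is Hurwitz, and \eqref{eq:XY} gives
\[
AQ+\alpha BB^\top T=Q\Lambda,\qquad A^\top T+\beta C^\top CQ=-T\Lambda .
\]
Put $Z=T-V_2Q$. Equation \eqref{eq:ARE} says $A_c^\top V_2=-V_2A-\beta C^\top C$, so
\[
A_c^\top Z=(A^\top T+\beta C^\top CQ)+V_2(AQ+\alpha BB^\top T)=-Z\Lambda .
\]
The spectra of $A_c^\top$ and $-\Lambda$ are disjoint, so this Sylvester equation forces $Z=0$.
That is, $V_2Y=I$ in the past case and $V_2=X$ in the future case.
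In either case $V_2\succeq0$, $Q$ is invertible, and $A_cQ=Q\Lambda$.
Hence $\sigma A_c$ is similar to $\sigma\Lambda$.
\end{proof}

\section{Illustrative Example}\label{sec:example}
Consider the scalar system
\[
\dot x=-x+(1+x)u,\qquad y=x,
\]
near the origin, with $\gamma^2\geq4/7$, that is, $\eta\geq-3/4$.
At $\gamma^2=4/7$, the stabilizing solutions of \eqref{eq:XY} are $X=Y=2/3$, and $XY=4/9<\gamma^2$.
Thus $\gamma>\gamma_0$ throughout this range.

Put $\omega=\sqrt{1+\eta}$.
In the past case, \eqref{eq:ARE} has the roots $1\pm\omega$, and Theorem~\ref{thm:main} selects $v_2=1+\omega$, with $A_c=\omega$.
For $k=3$, only $M_{22}^{10}=M_{22}^{01}=v_2^2$ contribute to \eqref{eq:rhs}, and \eqref{eq:linsys} becomes $3\omega v_3=-2v_2^2$.
On the other hand, \eqref{eq:HJB} is a quadratic equation for $\cE'$, with stabilizing branch
\[
\cE'(x)=x\,\frac{1+\sqrt{1+\eta(1+x)^2}}{(1+x)^2}
=(1+\omega)x-\frac{(1+\omega)^2}{\omega}\,x^2+O(x^3).
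\]
This agrees with $v_2x+\frac32v_3x^2$.

The example also explains two details of our statement.
For $\eta=-3/4$, both roots $1/2$ and $3/2$ are positive, so ``the'' positive semidefinite solution in \cite{Corbin2024} must be understood as the stabilizing one.
Also, $A_c>0$: in the past case it is $-A_c$ that is Hurwitz, and not $A_c$ as written in the proof of \cite[Thm.~3]{Corbin2024}.
This sign does not affect the conclusion of that theorem.

\section{Conclusion}\label{sec:conclusion}
We have proved the coefficient equations of Corbin and Kramer, and their unique solvability, for smooth stabilizing past and future energy functions with $\gamma>\gamma_0$.
Evaluated on $x^{\otimes k}$, the $k$th linear system is the degree $k$ part of the HJB equation.
Stability of the linearized closed loop, in the appropriate direction of time, then identifies its symmetrized solution with the Taylor coefficient.
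Since the linear systems are unchanged, the algorithm of \cite{Corbin2024} requires no modification.

\end{document}
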